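# The Optimal Distortion of the Hamming Metric in Riemannian Manifolds with Stable Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract** Nominal data can be clustered by embedding the Hamming metric into a complete Riemannian manifold and computing centroids there. We determine the least possible distortion of such an embedding under one requirement: the centroid of two points must depend on them in an $L$-Lipschitz way, as long as their distance is less than a fraction $\theta$ of the diameter of the embedded space. For $s$ attributes, fixed $L\ge1$ and $1/s\le\theta\le1$, the optimal distortion has order $\sqrt{\theta s}$. The optimal worst-case loss in the within index has order $\theta s$. Dimension and curvature are unrestricted, and an explicit conformally flat metric attains both orders. The lower bounds follow from a Cartan–Hadamard theorem in which Lipschitz midpoints replace the curvature hypothesis. We also prove that a complete manifold has globally Lipschitz midpoints exactly when it satisfies Busemann's convexity inequality up to a constant factor, and exactly when it is simply connected with bounded asymptote. For simply connected complete manifolds without focal points the best factor is 2.

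## 1 Introduction

The k-means algorithm needs a space in which distances and centroids can be computed. For records with $s$ nominal attributes, the usual choice is Euclidean space, where the Hamming metric has distortion $\sqrt s$ [5]. Denisiuk and Grabowski [4] replaced it by a sphere and gained a constant factor. They asked whether some other Riemannian manifold gives significantly smaller distortion, and whether some manifold gives good clustering with respect to the within index $W$.

Distortion alone is not an obstacle: by thickening a graph, one embeds any finite metric space almost isometrically into a surface. On such a surface, however, centroids jump when the data move slightly. We therefore require that centroids of *two-point* sets, that is, midpoints, be Lipschitz functions of the data up to a prescribed scale. Under this requirement we answer both questions, up to factors that depend only on the Lipschitz constant $L\geq 1$. If the scale is a fraction $\theta\in[1/s,1]$ of the diameter of the embedded space, the optimal distortion in a complete manifold has order $\sqrt{\theta s}$. The optimal worst-case loss in $W$ has order $\theta s$ (Theorems 2–4). In particular, the sphere is optimal up to a constant when $\theta$ is fixed, and much better manifolds exist when $\theta$ is small.

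Lower bounds of order $\sqrt s$ are known for spaces of nonpositive curvature, by Enflo's method, and for spaces of nonnegative curvature [14]; see [8] for an overview. Midpoints are globally $\frac12$-Lipschitz precisely in Hadamard manifolds, by Busemann's characterization [2]. A larger constant allows curvature of both signs, so a different tool is needed. In Sect. 3 we prove that $L$-Lipschitz midpoints force the differential of the inverse exponential map to have norm at most $12L^2$ (Theorem 1). Section 4 applies this to the Hamming metric.

In Sect. 5 we characterize the complete manifolds whose midpoints are Lipschitz at all scales (Theorem 5). They are the simply connected manifolds with bounded asymptote, a class introduced by Eschenburg [6] that contains those without focal points. The best earlier estimate known to us for this class assumes a lower curvature bound and says that an initially vanishing Jacobi field grows at least like $\sqrt t$; see [7], [6, Proposition 6] and, for a recent use, [16]. We obtain linear growth with no curvature bound. Without focal points we find the sharp constant (Theorem 6). Enflo type 2, a spectral gap inequality and the coarse Baum–Connes conjecture follow for the whole class.

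## 2 Technical Preliminaries

This section contains the definitions and two lemmas on Jacobi fields. Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, $d$ is its distance, and $B(x,r)$ is an open ball. Standard facts about cut points and Jacobi fields can be found in [3].

**Definition 1** Let $H=A_1\times\dots\times A_s$, where each $A_i$ is finite and has at least two elements. For $n,n'\in H$, let $|n-n'|$ be the number of positions in which they differ. The Hamming metric is $d_H(n,n')=|n-n'|/s$. An injective map $f:H\to M$ has *distortion* at most $c$ if, for some $\nu>0$,
$$\nu\, d_H(n,n')\le d(f(n),f(n'))\le c\,\nu\, d_H(n,n')\qquad(n,n'\in H).$$

**Definition 2** A *dataset* is a finite list of points, with repetitions allowed. A *centroid* of a dataset minimizes the sum of squared distances to its entries. The *within index* $W$ of a partition of a dataset is the sum of squared distances over all unordered pairs of entries in the same cluster.

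The centroids of two points are the midpoints of the minimizing geodesics joining them.

**Definition 3** Let $L\ge\frac12$ and $0<r\le\infty$. The manifold $M$ is *$(L,r)$-stable* if for every $x\in M$ there is a locally $L$-Lipschitz map $\mu_x:B(x,r)\to M$ such that $\mu_x(y)$ is a centroid of $x$ and $y$. An injective map $f:H\to M$ is *$(L,\theta)$-admissible* if $M$ is $(L,\theta\operatorname{diam}f(H))$-stable.

Euclidean space is $(\frac12,\infty)$-stable. The unit sphere is $(1,2\pi/3)$-stable, since $\sin(t/2)\le\sin t$ for $0\le t\le2\pi/3$. Hence the spherical embedding of [4] is $(1,\frac23)$-admissible. From now on
$$K=12L^2\ge3.$$

**Lemma 1** *Let $M$ be $(L,r)$-stable. Then its injectivity radius is at least $r$. Every Jacobi field $J$ along a unit speed geodesic with $J(0)=0$ satisfies $|J(t/2)|\le L|J(t)|$ for $0<t<r$.*

*Proof* Let $\gamma$ be a unit speed geodesic from $x$, with cut time $T$. On the open set of vectors $v\in T_xM$ that are shorter than both $r$ and the cut time in their direction, uniqueness of minimizing geodesics gives $\mu_x(\exp_xv)=\exp_x(v/2)$. Differentiation gives the inequality for $t<\min(T,r)$.

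Suppose that $T<r$. By continuity, $\mu_x(\gamma(T))=\gamma(T/2)$. The same holds for any other minimizing geodesic from $x$ to $\gamma(T)$. Such a geodesic therefore passes through $\gamma(T/2)$ and coincides with $\gamma$. So $\gamma(T)$ is conjugate to $x$, and there is $J\ne0$ with $J(0)=J(T)=0$. The inequality, with $t\to T$, gives $J(T/2)=0$. This is a conjugate point before the cut time, which is impossible. ∎

Now fix a unit speed geodesic $\gamma$ with no pair of conjugate points at parameter distance less than $r$. In a parallel orthonormal frame, the Jacobi equation reads $Y''+RY=0$ with $R$ symmetric. Let $t\mapsto Y(t,a)$ be the matrix solution with value $0$ and derivative $I$ at $t=a$. Constancy of the Wronskian gives $Y(b,a)^T=-Y(a,b)$. For $a<t<b$ with $b-a<r$, put $C(a,b)=Y(b,a)^{-1}$ and
$$Z(a,t,b)=\int_t^bC(a,\tau)C(a,\tau)^Td\tau,\qquad X(a,t,b)=\int_a^tC(\tau,b)^TC(\tau,b)\,d\tau,$$
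$$P_+(a,t,b)=Y(t,a)C(a,b),\qquad P_-(a,t,b)=Y(b,t)^TC(a,b)^T,$$
$$G(a,t,b)=Y(t,a)C(a,b)Y(b,t).$$
The arguments $(a,t,b)$ are omitted when they are clear. Every Jacobi field satisfies $J(t)=P_-J(a)+P_+J(b)$, and $G$ is the Green matrix of $[a,b]$ at $(t,t)$.

Reversing $\gamma$ transposes $C$ and $G$, exchanges $Z$ with $X$, and exchanges $P_+$ with $P_-$. In a stable manifold, Lemma 1 thus gives
$$\|P_\pm(t-h,t,t+h)\|\le L\qquad(0<2h<r).\tag{1}$$
Matrix norms are operator norms, and symmetric matrices are ordered as quadratic forms.

The next lemma rests on the classical reduction of order for the Jacobi equation [7, 10]. Formula (4) is the one-dimensional form of Hadamard's formula for the variation of a Green function.

**Lemma 2** *The following relations hold:*
$$Z=C(a,t)P_-,\qquad G=Y(t,a)\,Z\,Y(t,a)^T,\qquad P_+=G\,C(t,b),\tag{2}$$
$$X=C(a,b)^TZ^{-1}C(a,b),\qquad C(a,b)C(a,b)^T\le\|X\|\,Z,\tag{3}$$
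$$G=\int_t^b(P_+P_+^T)(a,t,\tau)\,d\tau=\int_a^t(P_-P_-^T)(\tau,t,b)\,d\tau.\tag{4}$$

*Proof* For $Y=Y(\cdot,a)$ the matrix $Y'Y^{-1}$ is symmetric, because the Wronskian of $Y$ with itself vanishes. Differentiating twice, we see that $b\mapsto Y(b,a)Z(a,t,b)Y(t,a)^T$ solves the Jacobi equation. At $b=t$ it has value $0$ and derivative $I$, so it equals $Y(b,t)$. Thus
$$Z=C(a,b)Y(b,t)C(a,t)^T.$$
Since $Z$ is symmetric, (2) follows.

Reversal gives $X=C(a,b)^TY(t,a)^TC(t,b)$, while $Z^{-1}=Y(t,a)^TC(t,b)Y(b,a)$. This proves the identity in (3). It says that $\|Z^{-1/2}C(a,b)\|^2=\|X\|$, which gives the inequality.

The first formula in (4) is the second formula in (2) written as an integral. The other follows by reversal, since $G$ is symmetric. ∎

## 3 The Inverse Exponential Map of a Stable Manifold

In a Hadamard manifold the map $\log_x=\exp_x^{-1}$ is 1-Lipschitz. We show that stability alone gives a similar bound.

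**Theorem 1** *If $M$ is $(L,r)$-stable, then $\|d\log_x\|\le12L^2$ on $B(x,3r/4)$ for every $x\in M$.*

*Proof* Take a unit speed geodesic $\gamma$ with $\gamma(0)=x$. We first claim that
$$\|Z(0,t,b)\|\le\frac{L^2}{t-b/2}\qquad\text{if } b/2<t<b\text{ and }2t<r.\tag{5}$$
Fix a unit vector $\xi$ and put $z(\tau)=\langle Z(0,\tau,b)\xi,\xi\rangle>0$. Then $z'(\tau)=-|C(0,\tau)^T\xi|^2$. For $b/2<\tau\le t$ we have $b<2\tau<r$. Hence (2) and (1) give
$$z(\tau)\le\langle Z(0,\tau,2\tau)\xi,\xi\rangle=\langle P_-(0,\tau,2\tau)\xi,\;C(0,\tau)^T\xi\rangle\le L\sqrt{-z'(\tau)}.$$
So $(1/z)'\ge L^{-2}$ on $(b/2,t]$. Integration proves (5).

Let $0<\ell<3r/4$. Apply (5) with $(t,b)=(\ell/2,2\ell/3)$ and with $(t,b)=(2\ell/3,\ell)$, and add the results:
$$\|Z(0,\ell/2,\ell)\|\le\frac{6L^2}\ell+\frac{6L^2}\ell=\frac K\ell.$$
The reversed geodesic, starting at $\gamma(\ell)$, gives $\|X(0,\ell/2,\ell)\|\le K/\ell$. By (3),
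$$\|C(0,\ell)\|\le\sqrt{\|X\|\,\|Z\|}\le K/\ell.\tag{6}$$
The differential of $\log_x$ at $\gamma(\ell)$ is $\ell\,C(0,\ell)$, and at $x$ it is the identity. ∎

## 4 Stable Embeddings of the Hamming Metric

We prove the lower bounds first and then construct an embedding that attains their order. For $n\in\{0,1\}^j$, let $n^i$ be $n$ with its $i$-th coordinate changed, and let $\bar n$ be the opposite vertex. The symbol $\mathbb E$ denotes the average over the cube, and $\|u\|_2^2=\mathbb E|u|^2$. A function $u$ with values in Euclidean space satisfies the Poincaré inequality
$$\|u-\mathbb Eu\|_2^2\le\frac14\sum_{i=1}^j\mathbb E|u(n)-u(n^i)|^2.\tag{7}$$
Applying such an inequality in the tangent space at a centroid is a known method in nonpositive curvature [11, 13]. Here it is combined with a truncation and an induction, because stability holds only up to the scale $r$.

**Lemma 3** *Let $M$ be $(L,r)$-stable, with $r<\infty$. Suppose that $f:\{0,1\}^j\to M$ sends adjacent vertices to points at distance at most $e$, and that $K\sqrt j\,e\le r/8$. Then a centroid $m$ of the points $f(n)$ satisfies*
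$$\sigma:=\big(\mathbb E\,d^2(m,f(n))\big)^{1/2}\le K\sqrt j\,e.$$

*Proof* We use induction on $j$; the case $j=0$ is trivial. Every vertex lies in a given facet or is adjacent to its projection onto that facet. Comparing $m$ with a centroid of the image of the facet, we get the preliminary estimate
$$\sigma\le K\sqrt{j-1}\,e+e\le\tfrac43K\sqrt j\,e\le r/6.\tag{8}$$

Choose $u(n)\in T_mM$ with $\exp_mu(n)=f(n)$ and $|u(n)|=d(m,f(n))$. The first variation of energy gives
$$d^2(\exp_m\varepsilon w,f(n))\le|u(n)|^2-2\varepsilon\langle w,u(n)\rangle+O(\varepsilon^2)$$
for every $w\in T_mM$. Since $m$ is a centroid, $\mathbb Eu=0$.

Put $\psi(t)=\max(0,\min(t,r/2-t))$. The radial map $\Psi(v)=\psi(|v|)v/|v|$, with $\Psi(0)=0$, is 1-Lipschitz and vanishes for $|v|\ge r/2$. Define $F=\Psi\circ\log_m$ on $B(m,3r/4)$ and $F=0$ elsewhere. By Theorem 1, $F$ is locally $K$-Lipschitz, and hence $K$-Lipschitz on $M$. Moreover,
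$$|u(n)-F(f(n))|\le2g(n),\qquad\text{where } g(n)=\max\big(0,\,d(m,f(n))-r/4\big).$$
By (8) and Markov's inequality, $g$ vanishes on at least half of the cube. So $(\mathbb Eg)^2\le\frac12\mathbb Eg^2$, and (7) gives $\mathbb Eg^2\le2\|g-\mathbb Eg\|_2^2\le je^2/2$. Applying (7) also to $F\circ f$, we obtain
$$\sigma=\|u-\mathbb Eu\|_2\le\|F\circ f-\mathbb E(F\circ f)\|_2+2\|g\|_2\le\Big(\frac K2+\sqrt2\Big)\sqrt j\,e\le K\sqrt j\,e.\qquad∎$$

**Theorem 2** *Let $1/s\le\theta\le1$. Every $(L,\theta)$-admissible embedding of $H$ has distortion at least*
$$\beta=\frac{\sqrt{\theta s}}{144L^2}.$$

*Proof* Choose two values in each $A_i$, so that $\{0,1\}^s\subset H$. Let $e$ be the largest distance between images of adjacent vertices of this cube. Put $\Delta=\operatorname{diam}f(H)$ and $j=\lceil\theta s\rceil\le\min(s,2\theta s)$. We claim that for some $\ell\in\{j,s\}$, every $\ell$-dimensional face satisfies
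$$\big(\mathbb E\,d^2(f(n),f(\bar n))\big)^{1/2}\le\frac{12K\ell e}{\sqrt{\theta s}}=\frac{\ell e}\beta,\tag{9}$$
where the average and the opposite vertex are taken within the face.

If $K\sqrt j\,e\le\theta\Delta/8$, take $\ell=j$. By Lemma 3 and the triangle inequality, the left side of (9) is at most $2K\sqrt j\,e\le2K\ell e/\sqrt{\theta s}$.

Otherwise take $\ell=s$. The left side is then at most
$$\Delta<\frac{8K\sqrt{2\theta s}\,e}{\theta}\le\frac{12Kse}{\sqrt{\theta s}}.$$

This proves (9). So two records that differ in $\ell$ positions have images at distance at most $\ell e/\beta$, while two records that differ in one position have images at distance $e$. ∎

Large distortion does not by itself exclude good clustering. The next theorem shows that the within index suffers too, even if it is minimized exactly in $M$.

**Theorem 3** *Let $f:H\to M$ and $\beta$ be as in Theorem 2. There is a dataset in $H$ with the following property. If a partition into at most three clusters minimizes the within index measured in $M$, then its Hamming within index is at least $\beta^2/256$ times the least possible.*

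*Proof* We may assume that $\beta>16$. Keep $e$ and $\ell$ from the preceding proof. Since $\ell\ge\theta s\ge\beta^2$, we have $\ell\ge8$ and $\ell/\beta\ge2$.

Choose adjacent vertices $a,a'$ with $d(f(a),f(a'))=e$, and an $\ell$-dimensional face containing them. By Chebyshev's inequality, a fraction at least $1-4/\ell\ge\frac12$ of its vertices $b$ satisfy $\ell/4<|b-a|<3\ell/4$. By (9), one of these also satisfies $d(f(b),f(\bar b))\le\sqrt2\,\ell e/\beta$.

Let $N=\lfloor\sqrt2\,\ell/\beta\rfloor+1\le2\ell/\beta$. The dataset consists of $N$ copies of $a$, $N$ copies of $a'$, and one copy each of $b$ and $\bar b$. There is exactly one partition $\Pi$ into at most three clusters in which $b$ and $\bar b$ are both singletons. Its Hamming within index is $N^2/s^2\le4\ell^2/(\beta s)^2$.

In $M$, the index of $\Pi$ is $N^2e^2$. Separating the copies of $a$ from those of $a'$ and joining $b$ with $\bar b$ gives the smaller index $d^2(f(b),f(\bar b))$. So $\Pi$ is not optimal in $M$.

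In every other partition, $b$ or $\bar b$ shares a cluster with a record that differs from it in more than $\ell/4-1\ge\ell/8$ positions. The Hamming within index is then at least $\ell^2/(64s^2)$, which is at least $\beta^2/256$ times that of $\Pi$. ∎

The matching upper bound uses the Jacobi–Maupertuis metric of a system of uncoupled pendulums.

**Theorem 4** *Let $1/s\le\theta\le1$, $q=\sum_i|A_i|$ and $\omega=48\theta s$. Let $M$ be $\mathbb R^q$ with the Riemannian metric*
$$\Phi(z)\,|dz|^2,\qquad\Phi(z)=\omega+\sum_{i=1}^q\sin^2z_i.\tag{10}$$
*Let $f(n)\in\{0,\pi\}^q$ be $\pi$ times the concatenation of the indicator vectors of $n_1,\dots,n_s$. Then $f$ is $(1,\theta)$-admissible and has distortion at most $8\sqrt{\theta s}$. Consequently, for every dataset and every number of clusters, a partition minimizing the within index in $M$ has Hamming within index at most $64\theta s$ times the least possible.*

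*Proof* The metric is complete, since $\Phi\ge\omega$.

*Distances.* If $|n-n'|=j\geq1$, then $f(n)$ and $f(n')$ differ in $2j$ coordinates. Along any path, the Cauchy–Schwarz inequality gives $\sqrt\Phi\,|z'|\ge\sum_i|\sin z_i|\,|z_i'|$. Each coordinate that passes between $0$ and $\pi$ contributes at least $2$ to the integral. On the straight segment, $\Phi\le\omega+2j$. Therefore
$$4j\le d(f(n),f(n'))\le\pi\sqrt{2j(\omega+2j)}.$$
It follows that the distortion is at most $\frac\pi2\sqrt{1+24\theta s}\le8\sqrt{\theta s}$, and that $\operatorname{diam}f(H)\le10\pi s$.

*Curvature.* In the Euclidean metric, $|\nabla\Phi|^2\le4\Phi$ and $\|\operatorname{Hess}\Phi\|\le2$. Put $u=\frac12\ln\Phi$, and let the subscripts $1,2$ denote derivatives in any two Euclidean orthonormal directions. The sectional curvature of the plane they span is
$$\frac{-u_{11}-u_{22}+u_1^2+u_2^2-|\nabla u|^2}{\Phi}\le\frac1\Phi\Big(\frac2\Phi+\frac{|\nabla\Phi|^2}{2\Phi^2}\Big)\le\frac4{\omega^2}.$$
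So conjugate points are at least $\pi\omega/2$ apart.

*Injectivity radius.* A geodesic of (10) has Euclidean curvature at most $|\nabla u|\le\Phi^{-1/2}$. Its Euclidean direction thus turns at a rate at most $1/\Phi\le1/\omega$ per unit of Riemannian length. A loop has total turning at least $\pi$: otherwise all its tangents would make an acute angle with the tangent at which half of the turning is completed. Hence geodesic loops have length at least $\pi\omega$. By Klingenberg's lemma, a finite injectivity radius at a point is either the distance to a conjugate point or half the length of a geodesic loop. So the injectivity radius is at least $\pi\omega/2$.

*Stability.* By Rauch's comparison theorem, $|J(t)|/\sin(2t/\omega)$ is nondecreasing on $(0,\pi\omega/2)$ for every normal Jacobi field with $J(0)=0$. Tangential fields are linear. Hence $|J|$ is nondecreasing on $[0,\pi\omega/4]$ whenever $J(0)=0$. The map $y\mapsto\exp_x(\frac12\log_xy)$ is therefore locally 1-Lipschitz on $B(x,\pi\omega/4)$. Finally, $\pi\omega/4=12\pi\theta s\ge\theta\operatorname{diam}f(H)$.

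The assertion about $W$ follows by squaring the distortion bound. ∎

Continuous attributes can be added at no cost in distortion. The product $\mathbb R^p\times M$ is again $(1,\pi\omega/4)$-stable, and $(x,n)\mapsto(4sx,f(n))$ has distortion at most $8\sqrt{\theta s}$ for the metric $\sqrt{|x-x'|^2+d_H^2(n,n')}$ used in [4].

Larger clusters also have unique centroids on the same scale. Afsari [1] proved uniqueness for data in a ball of radius less than $\frac12\min(\operatorname{inj}M,\pi/\sqrt\kappa)$, where $\kappa>0$ bounds the sectional curvature from above. For (10) this covers all radii less than $\pi\omega/4$.

## 5 Manifolds That Are Stable at All Scales

We now describe the case $r=\infty$. In a manifold without conjugate points, the stable Jacobi tensor $D(t)=\lim_{b\to\infty}P_-(0,t,b)$ exists, and the convergence is uniform on compact intervals [10]. The manifold has *bounded asymptote* with constant $\rho\ge1$ if $\|D(t)\|\le\rho$ for all $t\ge0$ along all unit speed geodesics [6].

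**Theorem 5** *For a complete manifold $M$ the following are equivalent.*

1. *$M$ is $(L,\infty)$-stable for some $L$.*
2. *For some $E$, all affinely parametrized geodesics $\gamma,\eta:[0,1]\to M$ satisfy*
$$d(\gamma(t),\eta(t))\le E\big((1-t)\,d(\gamma(0),\eta(0))+t\,d(\gamma(1),\eta(1))\big).\tag{11}$$
3. *$M$ is simply connected, has no conjugate points, and has bounded asymptote with some constant $\rho$.*

*Given 1, one can take $E=\rho=K^4$. Given 3, one can take $L=2\rho^4$, and every Jacobi field with $J(0)=0$ satisfies*
$$|J(t)|\ge\frac{t\,|J'(0)|}{2\rho^2}\qquad(t\ge0).\tag{12}$$

*Proof* Condition 2 implies 1 by taking $t=\frac12$.

Assume 1. By Lemma 1, every $\exp_x$ is a diffeomorphism. By (4), $G$ increases with the interval $[a,b]$, and
$$\frac d{dh}G(t-h,t,t+h)=P_+P_+^T+P_-P_-^T.$$
Hence (1) gives
$$G(t-h,t,t+h)\le2L^2h\,I.\tag{13}$$

We need a similar bound when one endpoint is far away. For $0<t<b$, estimate (6) gives $\|X(0,t,b)\|\le K^2t/(b-t)^2$. By (3),
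$$\frac\partial{\partial b}Z(0,t,b)=C(0,b)C(0,b)^T\le\frac{K^2t}{(b-t)^2}\,Z(0,t,b).$$
The scalar coefficient has integral $1$ over $[b_0,\infty)$, where $b_0=t+K^2t$. Gronwall's inequality, applied to each $\langle Z\xi,\xi\rangle$, gives $Z(0,t,b)\le3Z(0,t,b_0)$ for $b\geq b_0$. For $t<b<b_0$ this holds by monotonicity. Using (2) and (13), we get
$$G(0,t,b)\le3G(0,t,b_0)\le3G(t-K^2t,\,t,\,t+K^2t)\le\tfrac12K^3t\,I.$$
Translation and reversal give $\|G(a,t,b)\|\le\frac12K^3\min(t-a,b-t)$. By (2) and (6),
$$\|P_+\|\le\|G\|\frac K{b-t}\le K^4\,\frac{t-a}{b-a},\qquad\text{and by reversal}\qquad\|P_-\|\le K^4\,\frac{b-t}{b-a}.$$
The second bound gives 3. The first says that $y\mapsto\exp_x(t\log_xy)$ is $K^4t$-Lipschitz for $0\le t\le1$. Comparing both $\gamma$ and $\eta$ with the geodesic from $\gamma(0)$ to $\eta(1)$ gives 2.

Assume 3. Again every $\exp_x$ is a diffeomorphism. By (2), $Z(0,t,\infty)=C(0,t)D(t)$, so $D(t)$ is invertible for $t\geq0$. For a unit vector $\xi$, the function $z(t)=\langle Z(0,t,\infty)\xi,\xi\rangle$ satisfies
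$$z(t)\le\rho\,|C(0,t)^T\xi|=\rho\sqrt{-z'(t)}.$$
Thus $z(t)\le\rho^2/t$. As in (6), we obtain $\|C(a,b)\|\le2\rho^2/(b-a)$, which is (12).

As $b\to\infty$, the matrices $P_-(\tau,t,b)=P_-(0,t,b)P_-(0,\tau,b)^{-1}$ converge uniformly in $\tau\in[0,t]$. The limit is the stable tensor of the geodesic starting at $\gamma(\tau)$, so its norm is at most $\rho$. By (4) and monotonicity in $b$, we get $\|G(0,t,b)\|\le\rho^2t$ for all $b>t$. Now (2) gives $\|P_+(0,t,2t)\|\le2\rho^4$, which is 1. ∎

A manifold has *no focal points* if $|J(t)|$ is strictly increasing for $t>0$ whenever $J\ne0$ is a Jacobi field with $J(0)=0$ [15]. In the simply connected case, squared distances are then convex, so finding a centroid is a geodesically convex problem. For this class we can determine the best constants.

**Theorem 6** *Let $M$ be simply connected, complete and without focal points. For $0\le t\le1$, the map $y\mapsto\exp_x(t\log_xy)$ is $\min(1,2t)$-Lipschitz. Consequently $\log_x$ is 2-Lipschitz, and (11) holds with $E=2$. None of these constants can be decreased, even for surfaces.*

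*Proof* After rescaling the metric, it suffices to show that $|J(t)|\le2t|J(1)|$ for $0<t\le\frac12$, where $J(t)=Y(t,0)\xi$. The bound $|J(t)|\le|J(1)|$ holds by hypothesis, and the bound for $\log_x$ follows by letting $t\to0$.

By (2) and (3),
$$\varphi(t):=\langle G(0,t,1)^{-1}J(t),J(t)\rangle=\langle Z(0,t,1)^{-1}\xi,\xi\rangle=\int_0^t|C(\tau,1)J(1)|^2d\tau.$$
We use each of these three expressions once.

First, $\|P_-\|\le1$, so (4) gives $G(0,t,1)\le tI$. Hence $|J(t)|^2\le t\varphi(t)$.

Second, $Y(\tau,0)^TY(\tau,0)$ increases with $\tau$, so its inverse $C(0,\tau)C(0,\tau)^T$ decreases. Hence $Z(0,\frac12,1)\ge\frac12C(0,1)C(0,1)^T$, and $\varphi(\frac12)\le2|J(1)|^2$.

Third, by reversal, $C(\tau,1)^TC(\tau,1)$ increases with $\tau$. Hence $\varphi(t)\le2t\varphi(\frac12)$. Together these bounds give $|J(t)|^2\le4t^2|J(1)|^2$.

For sharpness we surround a small positively curved cap by strong negative curvature, in the spirit of Gulliver [12]. Fix $0<p<2$ and a small $\delta>0$. Choose a smooth nonincreasing function $\kappa$ with
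$$\kappa=\frac p{2\delta}\ \text{ on }[0,\delta-\delta^2],\qquad\kappa=0\ \text{ on }[\delta,\tfrac12],\qquad\kappa=-\delta^{-2}\ \text{ on }[\tfrac12+\delta,\infty).$$
Let $w''=-\kappa w$, $w(0)=0$, $w'(0)=1$. On $[0,\delta]$ we have $w(r)\le r$ and $w'\ge1-p\delta/4\geq1-\delta$. Afterwards $w$ is increasing and convex. So $dr^2+w(r)^2d\phi^2$, in polar coordinates, is a smooth complete metric on $\mathbb R^2$ with curvature $\kappa(r)$.

The function $rw'-(1-\delta)w$ is nonnegative on $[0,\delta]$ and increasing afterwards. Hence $\operatorname{Hess}(r^2/2)\ge1-\delta$. If a unit speed geodesic is closest to the origin at time $0$, it follows that $r\ge\sqrt{1-\delta}\,|t|$ along it. Put
$$t_0=\frac{\delta}{\sqrt{1-\delta}},\qquad t_1=\frac{\frac12+\delta}{\sqrt{1-\delta}}.$$
Split the curvature along this geodesic into its positive and negative parts $k_+$ and $k_-$. Then $k_+$ is supported in $[-t_0,t_0]$, its integral is at most $p/\sqrt{1-\delta}$, and $k_-=\delta^{-2}$ for $|t|\ge t_1$.

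Suppose that a nonzero solution of $y''+(k_+-k_-)y=0$ has $y(a)=0$ and $y(b)y'(b)=0$ for some $b>a$. Integration by parts gives
$$0<\mathcal E:=\int_a^b(y'^2+k_-y^2)=\int_a^bk_+y^2.$$
Take $t\in[a,b]\cap[-t_0,t_0]$ and put $a'=\max(a,-t_1)$. Then
$$y(a')^2\le\delta\int_a^{a'}(y'^2+\delta^{-2}y^2),\qquad|y(t)-y(a')|^2\le(t_0+t_1)\int_{a'}^ty'^2.$$
By the Cauchy–Schwarz inequality, $y(t)^2\le(\delta+t_0+t_1)\mathcal E$. Therefore $1\le p(\delta+t_0+t_1)/\sqrt{1-\delta}$. The right side tends to $p/2<1$ as $\delta\to0$. So for small $\delta$ the surface has no focal points.

Finally, parametrize a diameter of the disc $r\le\frac12$ by $t\in[0,1]$. As $\delta\to0$, the curvature along it tends to a point mass $p$ at $t=\frac12$. The solution with $y(0)=0$ and $y'(0)=1$ therefore tends to $t-\frac p2\max(0,t-\frac12)$. Letting $p\to2$, we get $y(t)/y(1)\to\min(1,2t)$ and $y'(0)/y(1)\to2$. ∎

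**Corollary 1** *Let $M$ be $(L,\infty)$-stable. Put $\Lambda=12L^2$, or $\Lambda=2$ if $M$ has no focal points.*

1. *$M$ has Enflo type 2: every $f:\{0,1\}^s\to M$ satisfies*
$$\mathbb E\,d^2(f(n),f(\bar n))\le\Lambda^2\sum_{i=1}^s\mathbb E\,d^2(f(n),f(n^i)).$$
*In particular, $H$ has distortion at least $\sqrt s/\Lambda$ in $M$.*
2. *Let a finite connected regular graph have second normalized eigenvalue $\lambda_2$. For every map of its vertices into $M$, the mean squared distance over all pairs is at most $2\Lambda^2/(1-\lambda_2)$ times the mean squared distance over edges.*
3. *$M$ satisfies the coarse Baum–Connes conjecture.*

*Proof* Let $m$ be a centroid of the values of the map $f$, and put $u=\log_m\circ f$. Then $\mathbb Eu=0$, and $\log_m$ is $\Lambda$-Lipschitz by Theorem 1 or 6. In both 1 and 2, the quantity to be bounded is at most $4\mathbb E|u|^2$. Now 1 follows from (7). For 2, the mean of $|u(v)-u(v')|^2$ over edges $vv'$ is at least $2(1-\lambda_2)\mathbb E|u|^2$.

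By (11), $M$ with the family of all its geodesic segments is coarsely convex in the sense of [9, Definition 3.1]. Fukaya and Oguni proved that every proper coarsely convex space satisfies the coarse Baum–Connes conjecture [9, Theorem 1.3]. This gives 3. ∎

## 6 Conclusions and Final Remarks

For a fixed Lipschitz constant $L\ge1$, the best distortion of the Hamming metric in a complete Riemannian manifold is determined, up to constant factors, by the range over which midpoints must be stable. If this range is a fixed fraction of the diameter, no manifold improves on Euclidean space or the sphere by more than a constant factor, either in distortion or in the worst-case within index. If stability is needed only up to a fraction $\theta\ge1/s$ of the diameter, the metric (10) reduces the distortion to order $\sqrt{\theta s}$, and this order is optimal.

Theorem 3 concerns an embedding of $H$ that is fixed before the dataset is given, as in [4]. It does not exclude good performance on particular datasets, and we have not tested (10) experimentally. We also do not claim that the powers of $L$ are optimal. For example, Theorem 2 shows that bounded distortion with $\theta=1$ requires $L$ to be at least of order $s^{1/4}$. Whether this order suffices is left open.
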